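# The best data partition for proximal SCOPE: How much faster can a better partition be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal SCOPE (pSCOPE) is a distributed method for sparse learning whose convergence rate is controlled by a partition metric $\gamma(\pi;\epsilon)$. In this paper, we determine how small this metric can be made in the worst case. Suppose $p$ workers hold $m$ instances each in dimension $d$. The uniform partition gives order $(p+d+\log\log\frac1\epsilon)/(pm)$, whereas the original bound is $1/(\epsilon\sqrt m)$. For $d\ge3$, the best partition gains a further factor $\min\{1,\log(\frac1\epsilon)/m\}^{2/d}$, and we construct data on which no partition gains more. The bounds match up to absolute constants when $p+d\ge\log m$, and up to a factor $O(\log m)$ otherwise. With exact local solves, we also prove that choosing the partition optimally speeds up the worst-case convergence by exactly the factor $1+\min\{1,2/d\}$ as $m\to\infty$.

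## 1 Introduction

Sparse learning commonly leads to the problem
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad R(w)=\lambda\|w\|_1. \tag{1}$$
Zhao, Zhang, Li and Li [1] proposed pSCOPE for solving (1) on $p$ workers with $m=n/p$ instances each. They introduced a metric $\gamma(\pi;\epsilon)$ for a partition $\pi$, and proved that a smaller value gives faster linear convergence down to accuracy $\epsilon$. For the uniform partition they obtained $\gamma=O(1/(\epsilon\sqrt m))$, suppressing the dimension. This leaves open whether the bound is tight, and how much a carefully chosen partition can improve on it.

One branch of related work studies random partitions. Cen et al. [2] analyze distributed SVRG through the restricted smoothness of the difference between local and global losses. For losses with Lipschitz Hessians, uniform concentration bounds this quantity by $\tilde O(\sqrt{d/m})$, which implies $\gamma=\tilde O(d/m)$. Hendrikx et al. [3] review this estimate and remove the dimension for linear models. Lee et al. [4] prove a round lower bound for randomly partitioned data. None of these results treats a partition chosen after seeing the data.

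Another branch chooses the partition. Wei et al. [5] optimize a submodular surrogate. For least squares, the Kadison–Singer theorem [6] provides partitions with similar Hessians; see [7] for algorithms and [8] for hardness. These spectral results balance a single Hessian. General losses must be balanced at all points and all distances from the optimum simultaneously.

In this paper, we answer both questions for smooth strongly convex losses. Our contributions are as follows:

- We find the worst-case order of $\gamma$ for the uniform partition. The accuracy enters through $\log\log\frac1\epsilon$, and the dimension is divided by the total sample size $n$. No continuity of the Hessians is needed.
- We prove upper and lower bounds for the best partition. It is polynomially better than the uniform partition in fixed dimension, but at most a constant factor better once $d\ge\log m$.
- We find the worst-case number of rounds of pSCOPE with exact local solves, for both partitions.
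- We give arbitrarily large data sets on which pSCOPE with exact local solves has a cycle under every partition. Hence the cutoff $\epsilon$ cannot be removed.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm and $w^{(j)}$ for the $j$th coordinate of $w$. The letters $c,C$ denote positive absolute constants that may change between lines. For a random vector $Y$, we use the norm $\|Y\|_\psi=\inf\{s>0:\mathbb E\exp(\|Y\|^2/s^2)\le2\}$.

A *problem* consists of $\lambda\ge0$ and $n$ functions $f_i$ that are $\mu$-strongly convex with $L$-Lipschitz gradients. We assume $\kappa=L/\mu\ge2$ and $p\ge2$, and denote the minimizer of (1) by $w^*$. A *partition* $\pi$ divides $[n]$ into sets $D_1,\dots,D_p$ of size $m$. The *uniform partition* is drawn uniformly among these.

**Definition 1** ([1]). Let $F_k=\frac1m\sum_{i\in D_k}f_i$. The local objective at $a$ is
$$P_k(w;a)=F_k(w)+(\nabla F(a)-\nabla F_k(a))^Tw+R(w),$$
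with minimizer $w_k^*(a)$. The local-global gap and the partition metric are
$$l_\pi(a)=P(w^*)-\frac1p\sum_kP_k(w_k^*(a);a),\qquad \gamma(\pi;\epsilon)=\sup_{\epsilon\le\|a-w^*\|^2\le1}\frac{l_\pi(a)}{\|a-w^*\|^2}.$$
The partition is $(\epsilon,\xi)$-*good* if $\gamma(\pi;\epsilon)\le\xi$.

The restriction $\|a-w^*\|\le1$ plays the role of the bounded domain in [1]. Any other radius reduces to this one by scaling.

**Definition 2.** *Exact pSCOPE* is the iteration $w_{t+1}=\bar w(w_t)$, where $\bar w(a)=\frac1p\sum_kw_k^*(a)$. Its contraction factor is
$$\rho(\pi;\epsilon)=\sup_{\epsilon\le\|a-w^*\|^2\le1}\frac{\|\bar w(a)-w^*\|^2}{\|a-w^*\|^2}.$$

This is pSCOPE with each local problem solved exactly. It is also the composite form of DANE [9] without damping.

**Lemma 1.** *Let $\Delta_k(a)=\nabla(F_k-F)(a)-\nabla(F_k-F)(w^*)$. Then*
$$\frac\mu2\|\bar w(a)-w^*\|^2\le l_\pi(a)\le\frac1{2\mu p}\sum_k\|\Delta_k(a)\|^2.$$
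*In particular, $\rho\le2\gamma/\mu\le\kappa^2$.*

We prove upper bounds for $\gamma$ and lower bounds for $\rho$. Our estimates therefore describe both the metric and the actual effect of one round.

Let $\epsilon=4^{-J}$ for an integer $J\ge1$. Other values $\epsilon\le1/4$ follow by monotonicity. Define
$$U(y)=\min\Big\{1,\frac{p+d+\log(1+y)}n\Big\},$$
and, with $x_0=\min\{1,J/m\}$,
$$\omega=\begin{cases}x_0,&d=1,\\ x_0\log(e/x_0),&d=2,\\ x_0^{2/d},&d\ge3.\end{cases}$$

## 3 Recursive Splitting

Both partitions are generated by Algorithm 1. Recursion of this kind is standard in multicolor discrepancy [10].

> **Algorithm 1** Split$(S,k)$, first called with $S=[n]$ and $k=p$
> 1. If $k=1$, give $S$ to a new worker and return.
> 2. Set $q=\lfloor k/2\rfloor/k\in[\frac13,\frac12]$.
> 3. Use a *splitting rule* to draw $S'\subset S$ with $|S'|=q|S|$.
> 4. Call Split$(S',\lfloor k/2\rfloor)$ and Split$(S\setminus S',\lceil k/2\rceil)$.

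For $0\le j<J$, rescale the gradients and record the error of a split:
$$g_{ij}(x)=\frac{2^j}L\big(\nabla f_i(w^*+2^{-j}x)-\nabla f_i(w^*)\big),\qquad Z_S(j,x)=\sum_{i\in S'}g_{ij}(x)-q\sum_{i\in S}g_{ij}(x).$$
Each $g_{ij}$ is 1-Lipschitz and vanishes at $0$.

**Definition 3.** A rule has *resolution* $r\in(0,1]$ if, conditionally on earlier splits, the following hold for all $j$ and all $\|x\|,\|y\|\le1$:
$$\|Z_S(j,x)\|_\psi\le Cr\sqrt{|S|},\qquad\|Z_S(j,x)-Z_S(j,y)\|_\psi\le C\|x-y\|\sqrt{|S|}. \tag{2}$$

**Lemma 2.** *For a rule of resolution $r$, with probability at least $1-\delta$,*
$$\frac{2\gamma(\pi;\epsilon)}\mu\le C\kappa^2r^2\,\frac{p+d\log(3/r)+\log(J/\delta)}n.$$

**Lemma 3.** *Drawing $S'$ uniformly has resolution $1$. Every problem also admits a rule of resolution $\sqrt\omega$.*

The second rule applies the Gram–Schmidt walk [11] to the Hermite coefficients of the $g_{ij}$. It appends identity coordinates, an idea of Harshaw et al. [12]. The rule uses $w^*$, so it serves as a benchmark for what partitioning can achieve.

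## 4 Effect of Data Partition

All proofs are given in the appendix.

### 4.1 Uniform Partition

**Theorem 1.** *Let $\pi$ be the uniform partition. For every problem, with probability at least $1-\delta$,*
$$\rho(\pi;\epsilon)\le2\gamma(\pi;\epsilon)/\mu\le C\kappa^2U(J/\delta).$$
*Conversely, some problem has $\mathbb E\rho(\pi;\epsilon)\ge c\kappa^2U(J)$.*

The dimension is divided by $n$ because $l_\pi(a)$ averages over workers that all use the same point $a$. The union bound over $a$ is thus paid once for the whole cluster.

### 4.2 Best Partition

**Theorem 2.** *Every problem has a partition with*
$$\rho(\pi;\epsilon)\le2\gamma(\pi;\epsilon)/\mu\le C\kappa^2\,\omega\,U(Jm).$$
*Conversely, there is a problem on which every partition satisfies*
$$\rho(\pi;\epsilon)\ge c\kappa^2\,\omega\,U(J/m).$$

We have $U(Jm)/U(J/m)\le1+2\log m/(p+d)$. Hence, when $p+d\ge\log m$, the worst-case values for the best and uniform partitions have ratio $\Theta(\omega)$. If $d\ge\log m$, then $\omega\ge e^{-2}$, so the uniform partition is already optimal in the worst case up to a constant.

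In low dimension the gain is polynomial. For example, let $d\ge3$, $J\le m$ and $p\ge d+\log(Jm)$. Guaranteeing an $(\epsilon,\mu/8)$-good partition then takes $\Theta(\kappa^{2d/(d+2)}J^{2/(d+2)})$ instances per worker. The uniform partition needs $\Theta(\kappa^2)$ instances per worker to guarantee $\mathbb E\gamma\le\mu/8$.

The three cases of $\omega$ coincide with the squared-distance rates for optimal matching of $m/J$ random points [13]. Our upper bound borrows the semigroup smoothing used for that problem in [14, 15].

## 5 Convergence of Proximal SCOPE

A bad round need not be followed by another bad round. The next theorem shows that the exponents above nevertheless govern entire trajectories. Let $T(\pi;\epsilon)$ be the maximum, over starting points with $\|w_0-w^*\|\le1$, of the first time at which exact pSCOPE reaches $\|w_t-w^*\|^2\le\epsilon$.

**Theorem 3.** *Fix $d,p,\kappa$, and put $A=1+\min\{1,2/d\}$. Fix $\nu>0$ such that neither $\nu$ nor $\nu/A$ is an integer, and let $\epsilon=m^{-\nu}$.*

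1. *For all large $m$, the maximum over problems of $\min_\pi T(\pi;\epsilon)$ equals $\lceil\nu/A\rceil$.*
2. *For the uniform partition, $T(\pi;\epsilon)\le\lceil\nu\rceil$ with probability $1-o(1)$ on every problem. On some problems, equality holds with probability $1-o(1)$.*

Thus the best partition saves about half of the rounds for $d\le2$, and a fraction of about $2/(d+2)$ for $d\ge3$.

For pSCOPE with its stochastic inner loop, Corollary 1 of [1] gives an expected contraction of $3/4$ on an $(\epsilon,\mu/8)$-good partition, in the range of distances covered by $\gamma$. Taking $J$ and $1/\delta$ of order $e^{cn/\kappa^2}$ in Theorem 1 shows how far this range extends.

**Corollary 1.** *If $n\ge C\kappa^2(p+d)$, then with probability at least $1-e^{-cn/\kappa^2}$ the uniform partition is $(\epsilon,\mu/8)$-good for $\epsilon=\exp(-e^{cn/\kappa^2})$.*

No choice of partition improves on this doubly exponential dependence on $n$.

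**Theorem 4.** *Let $d=1$ and $\kappa\ge13$, and let $p$ be even. For every $m$, there is a problem on which exact pSCOPE has, under every partition, a cycle of length two at distance at least $\exp(-12\cdot2^n)$ from $w^*$.*

## 6 Conclusion

In this paper, we quantify how much a better data partition can help pSCOPE in the worst case. The gain is polynomial in $m$ in fixed dimension, and constant once $d\ge\log m$. A factor $O(\log m)$ remains open when $p+d<\log m$. Our hard problems use general smooth losses, so narrower classes such as logistic regression may allow larger gains.

## A Effect of Data Partition

### A.1 Proof of Lemma 1

The linear terms of the local objectives sum to zero, so
$$l_\pi(a)=\frac1p\sum_k\big[P_k(w^*;a)-\min_wP_k(w;a)\big].$$
Since $-\nabla F(w^*)\in\partial R(w^*)$, we have $-\Delta_k(a)\in\partial P_k(w^*;a)$. By strong convexity, the $k$th bracket lies between $\frac\mu2\|w_k^*(a)-w^*\|^2$ and $\|\Delta_k(a)\|^2/(2\mu)$. Jensen's inequality gives the displayed claim.

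Finally, $\frac1p\sum_k\|\Delta_k(a)\|^2$ is the variance of $p$ vectors of norm at most $L\|a-w^*\|$. This gives $2\gamma/\mu\le\kappa^2$. ∎

### A.2 Proof of Lemma 2

Let $W(j,x)$ be the concatenation of the vectors $Z_S(j,x)/\sqrt{|S|}$ over the $p-1$ splits. The means of $g_{ij}(x)$ over the two children of $S$ differ from the mean over $S$ by $Z_S/(q|S|)$ and $-Z_S/((1-q)|S|)$. Decomposing the variance along the tree gives, for $a=w^*+2^{-j}x$,
$$\frac1p\sum_k\|\Delta_k(a)\|^2=\frac{L^24^{-j}}n\sum_S\frac{\|Z_S(j,x)\|^2}{q_S(1-q_S)|S|}\le\frac{5L^24^{-j}}n\|W(j,x)\|^2.$$
Every point in the supremum defining $\gamma$ has this form with $j<J$ and $\frac12\le\|x\|\le1$. By Lemma 1,
$$\frac{2\gamma}\mu\le\frac{20\kappa^2}n\sup_{j<J,\ \|x\|\le1}\|W(j,x)\|^2. \tag{3}$$

Multiplying the conditional bounds (2) over the splits gives $\mathbb E\exp(\|W(j,x)\|^2/(Cr)^2)\le2^{p-1}$, and similarly for increments. Hence each of the inequalities
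$$\|W(j,x)\|\le Cr\sqrt{p+u},\qquad\|W(j,x)-W(j,y)\|\le C\|x-y\|\sqrt{p+u}$$
fails with probability at most $e^{-u}$.

For $\ell\ge0$, let $\mathcal N_\ell$ be an $r2^{-\ell}$-net of the unit ball of size at most $(3\cdot2^\ell/r)^d$. Set $u_\ell=\log(2^{\ell+1}J|\mathcal N_\ell|/\delta)$. For every $j$, apply the first inequality on $\mathcal N_0$ with $u=u_0$. For $\ell\ge1$, apply the second with $u=u_\ell$ to each point of $\mathcal N_\ell$ and its nearest point in $\mathcal N_{\ell-1}$.

All these inequalities hold together with probability at least $1-\delta$. Summing along chains and using continuity,
$$\sup\|W\|\le Cr\sum_{\ell\ge0}2^{-\ell}\sqrt{p+u_\ell}\le Cr\sqrt{p+d\log(3/r)+\log(J/\delta)}.$$
Substituting into (3) finishes the proof. ∎

### A.3 Proof of Lemma 3

Call a random vector $X$ *subgaussian* if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{5\|\theta\|^2}$ for all $\theta$. For such $X$ and any linear map $M$ into $\mathbb R^d$,
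$$\|MX\|_\psi\le C\|M\|_F. \tag{4}$$
Indeed, $\|MX\|^2/\|M\|_F^2$ is a convex combination of squares of unit marginals of $X$, so Jensen's inequality applies.

#### A.3.1 Warm up: the uniform rule

The coordinates of the indicator vector $\xi$ of $S'$ are negatively associated. With Hoeffding's lemma, this gives $\mathbb Ee^{\langle\theta,\xi-q\mathbf 1\rangle}\le e^{\|\theta\|^2/8}$ whenever the entries of $\theta$ have one sign. Cauchy–Schwarz extends the bound to all $\theta$, with $1/4$ in place of $1/8$.

Apply (4) to the matrix with columns $g_{ij}(x)-g_{ij}(y)$. This proves the second bound in (2). Taking $y=0$ proves the first with $r=1$.

#### A.3.2 The balancing rule

We use the main theorem of [11] in the following form. For finitely many vectors $v_i$ of norm at most 1 and any $q\in[0,1]$, there are random $\xi_i\in\{0,1\}$ such that $\sum_i(\xi_i-q)v_i$ is subgaussian.

Let $H_\alpha$ be the orthonormal Hermite polynomials for $G\sim N(0,I_d)$, and expand $g_{ij}(G/\sqrt d)=\sum_\alpha\hat g_{ij\alpha}H_\alpha(G)$. This function has second moment at most 1, and its Jacobian has Frobenius norm at most 1 almost everywhere. Hence $\sum_\alpha(1+|\alpha|)\|\hat g_{ij\alpha}\|^2\le2$. The following vectors therefore have norm at most 1:
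$$\phi_i=\frac1{\sqrt{2J}}\Big(\sqrt{1+|\alpha|}\,\hat g_{ij\alpha}\Big)_{j,\alpha},\qquad v_i=\frac1{\sqrt3}(e_i,1,\phi_i).$$
Here $e_i$ is a standard basis vector of $\mathbb R^S$.

Draw $\xi$ from the theorem and put $X=\sum_{i\in S}(\xi_i-q)v_i$. Obtain $S'$ from $\{i:\xi_i=1\}$ by adding or removing $E=|\sum_i(\xi_i-q)|$ instances. The middle coordinate of $X$ shows that $\|E\|_\psi\le C$. The correction changes $Z_S$ by at most $E$, and its increments by at most $E\|x-y\|$. Since $\omega|S|\ge1$, it suffices to prove (2) for
$$\tilde Z(j,x)=\sum_i(\xi_i-q)g_{ij}(x).$$

The increment bound follows from (4), applied to the first block of $X$. Taking $y=0$ settles the other bound whenever $\omega\ge1/(4e)$. We may thus assume $\omega<1/(4e)$, and in particular $x_0=J/m$.

For $0<\tau\le1$, define the smoothed function
$$g^\tau_{ij}(x)=\mathbb E\,g_{ij}\Big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,G/\sqrt d\Big)=\sum_\alpha e^{-\tau|\alpha|}\hat g_{ij\alpha}H_\alpha(\sqrt d\,x).$$
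For $\|x\|\le1$, the Lipschitz property gives
$$\|g_{ij}(x)-g^\tau_{ij}(x)\|^2\le(1-e^{-\tau})^2+1-e^{-2\tau}\le2\tau.$$
The contribution of $g-g^\tau$ to $\tilde Z$ is a linear image of the first block of $X$. The contribution of $g^\tau$ is a linear image of the last block. By (4),
$$\|\tilde Z(j,x)\|_\psi^2\le C(\tau|S|+JdV)\le C|S|(\tau+dx_0V),\qquad V=\sum_\alpha\frac{e^{-2\tau|\alpha|}}{1+|\alpha|}H_\alpha(\sqrt d\,x)^2. \tag{5}$$

Mehler's formula states that, for $0\le z<1$,
$$\sum_\alpha z^{|\alpha|}H_\alpha(y)^2=(1-z^2)^{-d/2}\exp\Big(\frac{z\|y\|^2}{1+z}\Big).$$
Write $(1+|\alpha|)^{-1}=\int_0^\infty e^{-u(1+|\alpha|)}du$ and use $\|\sqrt d\,x\|^2\le d$. Then
$$V\le e^{d/2}\int_0^\infty e^{-u}\Big(1+\frac1{\tau+u}\Big)^{d/2}du\le\begin{cases}C,&d=1,\\C\log(e/\tau),&d=2,\\3(2e)^{d/2}\tau^{1-d/2},&d\ge3.\end{cases}$$
For $d\le2$, take $\tau=x_0$. For $d\ge3$, take $\tau=4e\omega$, so that $dx_0V\le3d\,2^{-d/2}\tau\le4\tau$. In every case, (5) is at most $C\omega|S|$. ∎

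### A.4 Proof of the upper bounds in Theorems 1 and 2

The uniform rule generates the uniform partition. The upper bound in Theorem 1 follows from Lemma 2 with $r=1$, together with $2\gamma/\mu\le\kappa^2$.

For Theorem 2, take $r=\sqrt\omega$ and $\delta=1/2$. Since $d\log(1/r)\le\log m$, some partition satisfies
$$2\gamma/\mu\le C\kappa^2\omega y,\qquad y=\frac{p+d+\log(1+Jm)}n.$$
This suffices if $y\le4$. If $y>4$, then $d>n$ or $\log J>n$. In either case $\omega\ge1/2$, and the bound $2\gamma/\mu\le\kappa^2$ suffices. ∎

### A.5 Construction of hard problems

Given a partition and a vector $s\in\mathbb R^n$, define the imbalances
$$\zeta_k(s)=\frac1m\sum_{i\in D_k}s_i-\frac1n\sum_{i=1}^ns_i,\qquad\zeta(s)=\frac1p\sum_k|\zeta_k(s)|.$$
The $\zeta_k$ sum to zero. Our first lemma uses the kink of the $L_1$ norm to prevent them from cancelling when the master averages.

**Lemma 4.** *Let $h_1,\dots,h_n$ have 1-Lipschitz gradients and vanish on $\{w^{(1)}\le0\}$. There is a problem with $w^*=0$ such that, for every partition and every $\|a\|\le1$,*
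$$\|\bar w(a)\|\ge\frac\kappa8\,\zeta\big((\partial_1h_i(a))_i\big).$$

*Proof.* Let $L'=(L-\mu)/2\ge L/4$ and $\lambda=L$. Set
$$f_i(w)=\frac\mu2\|w\|^2+L'\Big[\frac12(w^{(1)})_+^2+\frac12\sum_{j\ge2}(w^{(j)})^2+h_i(w)\Big]+\lambda w^{(1)}.$$
The bracket has a Lipschitz gradient, and its Hessian lies between $0$ and $2I$ almost everywhere. So the $f_i$ form a problem. Since $\nabla f_i(0)=\lambda e_1$, we have $w^*=0$ and $P_k(w;a)=F_k(w)+R(w)-\Delta_k(a)^Tw$.

We also have $\|\Delta_k(a)\|\le2L'\le\lambda$. The first coordinate of $\Delta_k(a)$ is $\delta_k=L'\zeta_k((\partial_1h_i(a))_i)$. On the negative first axis, $\nabla F_k(w)=\mu w+\lambda e_1$. Checking the optimality condition coordinate by coordinate now gives
$$w_k^*(a)=\min\{\delta_k,0\}\,e_1/\mu.$$
Since $\sum_k\delta_k=0$, it follows that $\|\bar w(a)\|=\frac1{2\mu p}\sum_k|\delta_k|$. ∎

Next we place each vector of a given family at its own location. Assigning separate locations to exponentially many patterns follows Feldman [16].

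Let $\varphi(x)=-\int_{\|x\|}^1\min\{u,1-u\}\,du$ on the unit ball, and $\varphi=0$ outside it. The *bump* on a ball with center $o$ and radius $\varrho$ is $\varrho^2\varphi((w-o)/\varrho)$. Its gradient is 1-Lipschitz and equals $w-o$ when $\|w-o\|\le\varrho/2$. A sum of bumps on disjoint open balls, with coefficients in $[-1,1]$, also has a 1-Lipschitz gradient.

By a volume argument, for $r\le1/2$ any ball contains at least $(4r)^{-d}$ disjoint open balls of $r$ times its radius.

**Lemma 5.** *For any family $\mathcal S$ of $K$ vectors in $[-1,1]^n$, there is a problem on which every partition satisfies*
$$\rho(\pi;\epsilon)\ge c\kappa^2\min\{1,J/K\}^{2/d}\max_{s\in\mathcal S}\zeta(s)^2.$$

*Proof.* For $0\le j<J$, let $B_j$ be the open ball with center $\frac34\,2^{-j}e_1$ and radius $\frac14\,2^{-j}$. These balls are disjoint and lie in $\{w^{(1)}>0,\ \epsilon\le\|w\|^2\le1\}$. Pack each of them with ratio $r=\frac14\min\{1,J/K\}^{1/d}$. This gives at least $K$ small balls in total.

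Assign one small ball to each $s\in\mathcal S$, and let $h_i$ equal $s_i$ times the bump on that ball. At $a=o+\frac\varrho2e_1$ we have $\partial_1h_i(a)=s_i\varrho/2$ and $\varrho\ge r\|a\|/4$. Now apply Lemma 4. ∎

The next lemma is a standard small-ball argument; see [17].

**Lemma 6.** *There is an absolute constant $C_0=16^{\ell_0}$, with $\ell_0$ an integer, such that the following holds for every $N\ge1$. There is a list $\mathcal U_N$ of $C_0N$ vectors in $\{\pm1\}^N$ such that, for each $z\in\mathbb R^N$, at least one eighth of the vectors $u$ in the list satisfy $|u^Tz|\ge\|z\|/2$.*

*Proof.* For uniform random signs and $z\ne0$, the Paley–Zygmund inequality shows that this event has probability at least $3/16$. The event is a disjoint union of two half-spaces, and half-spaces have VC dimension $N+1$. For $C_0N$ independent samples, the expected uniform error of the empirical probabilities is therefore at most $C/\sqrt{C_0}$. Choose $C_0$ so that this is at most $1/16$. ∎

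From now on, $q=\lfloor p/2\rfloor/p$. The replication in part (a) below is the device used for multicolor discrepancy in [18].

**Lemma 7.** *There are families in $[-1,1]^n$ with the following properties.*

*(a) For $1\le N\le m$, a family of $C_0N$ vectors has $\max_s\zeta(s)\ge c\sqrt N/m$ under every partition.*

*(b) For $1\le b\le n$, a family of $2^bC_0\lfloor n/b\rfloor$ vectors has $\max_s\zeta(s)\ge c\sqrt{b/n}$ under every partition.*

*Proof.* (a) Form $N$ *types*, each consisting of $\lfloor p/2\rfloor$ instances. For $u\in\mathcal U_N$, let $s_i$ be the coordinate of $u$ indexed by the type of $i$. Let $s_i=0$ if $i$ has no type.

Let $z_k\in\mathbb R^N$ record the number of instances of each type in $D_k$, minus $q$. Then $\zeta_k(s)=u^Tz_k/m$. Since the counts are integers, every coordinate of $z_k$ has absolute value at least $1/3$. By Lemma 6, the average of $\zeta(s)$ over $u$ is at least $\sqrt N/(48m)$.

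(b) Take $b$ disjoint blocks of $N=\lfloor n/b\rfloor$ instances. For each $u\in\mathcal U_N$, include all $2^b$ vectors that equal $\pm u$ on each block and vanish elsewhere.

Given a partition, put $\chi_i=1-q$ if $i$ belongs to one of the first $\lfloor p/2\rfloor$ workers, and $\chi_i=-q$ otherwise. The vector $\chi$ is constant on each worker, sums to zero, and satisfies $\frac13\le|\chi_i|\le1$. Therefore
$$\zeta(s)\ge\chi^Ts/n. \tag{6}$$
Choose the best sign on each block and average over $u$. Lemma 6 gives $\max_s\chi^Ts\ge b\sqrt N/48\ge c\sqrt{bn}$. ∎

### A.6 Proof of the lower bound in Theorem 1

Let $b=\min\{n,\lfloor d+\log_2J\rfloor\}$, and divide $[n]$ into $b$ blocks of size at least $\lfloor n/b\rfloor$. Draw a uniform sign vector $s^0$, and let $\mathcal S$ consist of its $2^b$ blockwise sign changes.

Fix a partition. Khintchine's inequality gives $\mathbb E\zeta(s^0)\ge c/\sqrt m$. Applied on each block in (6), it also gives $\mathbb E\max_{\mathcal S}\zeta\ge c\sqrt{b/n}$. Averaging over partitions, we find a fixed $s^0$ with $\mathbb E_\pi\max_{\mathcal S}\zeta\ge c\sqrt{U(J)}$. Since $(J/2^b)^{2/d}\ge1/4$, Lemma 5 and Jensen's inequality finish the proof. ∎

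### A.7 Proof of the lower bound in Theorem 2

We first construct a problem on which every partition satisfies
$$\rho\ge c\kappa^2\omega/m. \tag{7}$$
If $d\ge3$ or $J\ge m$, combine Lemmas 5 and 7(a) with $N=m$. If $d=1$ and $J<m$, use $N=J$. The remaining case needs bumps of many sizes.

#### A.7.1 The case $d=2$, $J<m$

**Construction.** In each ball $B_j$, take the concentric axis-parallel square of side $2^{-j}/4$. Divide it into $16^\ell$ congruent squares, called *cells of level $\ell$*. Put $\Lambda=1+\lfloor\log_{16}(m/J)\rfloor$.

For each level $\ell_0\le\ell<\ell_0+\Lambda$, create $N_\ell=J16^{\ell-\ell_0}$ types of $\lfloor p/2\rfloor$ instances each. There are enough instances because $\sum_\ell N_\ell\le2m$. Label the $C_0N_\ell$ cells of level $\ell$ by the vectors of $\mathcal U_{N_\ell}$.

Define $\sigma$ on $[0,1]$ by $\sigma(0)=\sigma'(0)=0$ and $\sigma''=1,-1,-1,1$ on the four quarters. The function $\sigma(x)\sigma(y)$, extended by zero outside the unit square, has a 1-Lipschitz gradient. Rescale it to each cell, multiplying by the squared side length.

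For an instance $i$ whose type has level $\ell$, let $h_i$ be the sum of these functions over all cells of level $\ell$. The sign on each cell is the coordinate of its label indexed by the type of $i$. Instances without a type have $h_i=0$.

**One level.** Fix a partition and a worker $k$. Draw $j$ uniformly, and then draw $a$ uniformly from the $j$th square. Put
$$Y=2^jm\,\zeta_k\big((\partial_1h_i(a))_i\big).$$
Let $Y_\ell$ be the conditional expectation of $Y$ given the cell of level $\ell$, and put $d_\ell=Y_{\ell+1}-Y_\ell$. Let $z_\ell$ be the vector of centered counts of the level-$\ell$ types in $D_k$, as in Lemma 7(a). Then $\|z_\ell\|\ge\sqrt{N_\ell}/3$.

Consider a cell of level $\ell$ with label $u$. Take the second difference of $d_\ell$ over the first three subcells in its bottom row. The different levels contribute as follows:

- Finer levels contribute zero, because their derivatives have mean zero on each subcell.
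- Coarser levels contribute zero, because on this cell their first partial derivatives $\partial_1$ are affine in the first coordinate.
- Level $\ell$ contributes a nonzero absolute constant times $4^{-\ell}u^Tz_\ell$, because $\sigma'$ has means $\frac18,\frac18,-\frac18$ on the first three quarters and $\sigma>0$ on $(0,1)$.

By Lemma 6, the second difference has absolute value at least $c4^{-\ell}\sqrt{N_\ell}\ge c\sqrt J$ on at least one eighth of the cells. Each such cell has a subcell on which $|d_\ell|\ge c\sqrt J$. Hence $\mathbb P(|d_\ell|\ge c\sqrt J)\ge1/128$.

**All levels.** The number of levels with $|d_\ell|\ge c\sqrt J$ is at most $\Lambda$ and has mean at least $\Lambda/128$. It is therefore at least $\Lambda/256$ with probability at least $1/256$. Burkholder's weak-type inequality [19] states that, for $t>0$,
$$t\,\mathbb P\Big(\sum_\ell d_\ell^2>t^2\Big)\le3\,\mathbb E|Y|.$$
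It follows that $\mathbb E|Y|\ge c\sqrt{J\Lambda}$.

Average over $k$ and use $\|a\|\le2^{-j}$. We obtain a point $a$ with $\zeta((\partial_1h_i(a))_i)\ge c\|a\|\sqrt{J\Lambda}/m$. Since $J\Lambda/m\ge c\omega$, Lemma 4 gives (7).

#### A.7.2 The terms involving dimension and accuracy

Let $b=\min\{n,\lfloor d+\log_2\max\{1,J/m\}\rfloor\}$. Then $U(J/m)\le C\max\{p,b\}/n$. If $b\le p$, the theorem follows from (7).

If $b>p$, then $d\ge3$ or $J>m$, so $\omega=x_0^{2/d}$. The family in Lemma 7(b) has size
$$K\le2^bC_0m\le2^dC_0\max\{m,J\}.$$
Thus $\min\{1,J/K\}^{2/d}\ge c\omega$, and Lemma 5 gives $\rho\ge c\kappa^2\omega b/n$ for every partition. ∎

## B Convergence of pSCOPE

### B.1 Proof of Theorem 3

We first turn an imbalanced vector into a slow trajectory.

**Lemma 8.** *For any family $\mathcal S$ of $K$ vectors in $[-1,1]^n$, there is a problem with $w^*=0$ that has the following property. For every partition and every $T$, some starting point with $\|w_0\|\le1$ gives*
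$$\|w_t\|\ge\frac12\Big(\frac cd\,K^{-1/d}\max_{s\in\mathcal S}\zeta(s)\Big)^t,\qquad0\le t\le T.$$

*Proof.* **Construction.** Let $B$ be the ball with center $\frac3{4\sqrt d}\mathbf 1$ and radius $\frac1{4\sqrt d}$. Each $y\in B$ has $\frac12\le\|y\|\le1$, and all its coordinates are at least $\|y\|/(2\sqrt d)$.

Pack $K$ balls $Q_s$ of radius $\varrho=K^{-1/d}/(16\sqrt d)$ into $B$. For every $s\in\mathcal S$ and $j\ge0$, let $h_i$ equal $s_i$ times the bump on $2^{-j}Q_s$. Then $\nabla h_i$ is 1-Lipschitz and $\nabla h_i(0)=0$. With $\theta=1/(12\sqrt d)$ and $\lambda=3\mu/2$, set
$$f_i(w)=\lambda\Big(\frac12\|w\|^2+\theta h_i(w)-\mathbf 1^Tw\Big).$$
The Hessians lie between $\mu I$ and $2\mu I$ almost everywhere, and $w^*=0$.

**The local solutions.** Fix a partition. Let $\bar h_k$ and $\bar h$ be the local and global averages of the $h_i$. For $\|a\|\le1$, put $y_k=\theta\nabla(\bar h_k-\bar h)(a)$. The optimality condition of worker $k$ reads
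$$w_k^*=\Pi\big(y_k-\theta\nabla\bar h_k(w_k^*)\big),$$
where $\Pi$ is the proximal map of $\|w\|_1-\mathbf 1^Tw$. This map is nonexpansive, and it takes coordinatewise positive parts on vectors with entries at least $-2$. Hence $\|w_k^*\|\le\|y_k\|+\theta\|w_k^*\|$, and
$$\|w_k^*-(y_k)_+\|\le\theta\|w_k^*\|\le2\theta\|y_k\|.$$

Let $s$ maximize $\zeta$ over $\mathcal S$, and put $\beta=\theta\zeta(s)/2$. We may assume $\beta>0$. Let $o$ be the center of $2^{-j}Q_s$, and take $a=o+v$ with $v\ge0$ and $\|v\|\le2^{-j}\varrho/2$. Then $y_k=\theta\zeta_k(s)v$. Averaging over workers gives
$$\|\bar w(o+v)-\beta v\|\le4\theta\beta\|v\|. \tag{8}$$

**The trajectory.** Choose the integer $j_0$ with $\beta\varrho/8<2^{-j_0}\le\beta\varrho/4$. Put $Q^t=2^{-tj_0}Q_s$, with center $o_t$. We claim that every $y\in Q^{t+1}$ has a preimage under $\bar w$ in $Q^t$.

Consider the closed ball of vectors $v$ with center $y/\beta$ and radius $\|y\|/(2\sqrt d\,\beta)$. On this ball, $v\ge0$ and $\|v\|\le\frac32\|y\|/\beta<2^{-tj_0}\varrho/2$. By (8), the continuous map
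$$v\mapsto v-\big(\bar w(o_t+v)-y\big)/\beta$$
takes values within $6\theta\|y\|/\beta=\|y\|/(2\sqrt d\,\beta)$ of $y/\beta$. So it maps the ball into itself. Brouwer's theorem gives a fixed point, at which $\bar w(o_t+v)=y$. This proves the claim.

Choose any $w_T\in Q^T$ and take preimages backwards. Then $w_t\in Q^t$, so $\|w_t\|\ge\frac12(\beta\varrho/8)^t$ for all $t\le T$. ∎

We now prove Theorem 3. Here $J=O(\log m)$.

*Upper bounds.* Theorem 2 supplies a partition with $\rho\le m^{-A+o(1)}$. Theorem 1 with $\delta=1/m$ gives $\rho\le m^{-1+o(1)}$ for the uniform partition, with probability $1-o(1)$. Both estimates are uniform over problems. Until the target accuracy is reached, each round multiplies the squared distance by at most $\rho$. The upper bounds follow because $A\lceil\nu/A\rceil>\nu$ and $\lceil\nu\rceil>\nu$.

*Lower bound for the best partition.* Apply Lemma 8 to the family of Lemma 7(a), with $N=m$ if $d\ge3$ and $N=1$ if $d\le2$. Under every partition, some trajectory satisfies $\|w_t\|^2\ge\frac14(c_dm^{-A})^t$ for $t\le\lceil\nu/A\rceil$, where $c_d>0$ depends only on $d$. For large $m$, this exceeds $m^{-\nu}$ at every integer $t<\nu/A$.

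*Lower bound for the uniform partition.* Apply Lemma 8 to a single sign vector $s$ with $\lfloor n/2\rfloor$ positive entries. By the hypergeometric central limit theorem, with probability $1-o(1)$,
$$\zeta(s)\ge|\zeta_1(s)|/p\ge m^{-1/2}/\log m.$$
On this event, some trajectory satisfies $\|w_t\|^2\ge m^{-t-o(1)}>m^{-\nu}$ at every integer $t<\nu$. ∎

### B.2 Proof of Theorem 4

Let $\lambda=0$ and $h=3+2\sqrt2$. List the subsets of $[n]$ of size $n/2$ as $S_1,S_2,\dots$. On the interval $[-12j-1,-12j+1]$, let $\eta_i=h$ if $i\in S_j$, and $\eta_i=1$ otherwise. Interpolate linearly between these intervals, and extend by constants outside them. Then $1\le\eta_i\le h$ and $|\eta_i'|\le1/2$.

Define $f_i$ by $f_i'(w)=2\mu w\,\eta_i(\log|w|)$ and $f_i'(0)=0$. Then $f_i''=2\mu(\eta_i+\eta_i')\in[\mu,13\mu]$ almost everywhere, and $w^*=0$.

Given a partition, let $S_j$ be the data of the first $p/2$ workers, and take $a=\pm e^{-12j}$. The local optimality equation is $F_k'(w)=F_k'(a)-F'(a)$. On the first and second halves of the workers, respectively, it is solved by
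$$w=\frac{h-1}{2h}\,a=(\sqrt2-1)a\qquad\text{and}\qquad w=-\frac{h-1}2\,a=-(\sqrt2+1)a.$$
These values are valid because $\log(\sqrt2+1)<1$, so $\log|w|$ stays in the $j$th interval. Their average is $-a$. Hence exact pSCOPE alternates between $e^{-12j}$ and $-e^{-12j}$, where $j\le2^n$. ∎
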